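\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\iv}{\mathbf{i}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\Fsf}{\mathsf{F}}
\newcommand{\omegav}{\boldsymbol{\omega}}
\newcommand{\nuv}{\boldsymbol{\nu}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Rlin}{R^*_{\rm lin}}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Rate--Subpacketization Exponent of Linear Coded Caching with Multiple Random Requests at Constant Memory Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded multicasting in the shared link caching network usually requires splitting each file into a large number $B$ of packets. Ji, Tulino, Llorca and Caire showed that entire files can be cached instead if the number $L$ of requests per user is exponential in the number $n$ of users, and they left open how $B$ and $L$ should be balanced. We determine this tradeoff, up to a factor $n^{o(1)}$, for the class of all schemes whose caching and delivery phases are linear in the packets. For $m$ files, a cache-to-library ratio bounded away from $0$ and $1$, and Zipf demands with fixed parameter $\alpha\in[0,1)$, the optimal average rate is, up to that factor,
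\[
\min\big\{m,\ \max\{L,\ \sqrt{nL}/B\}\big\}.
\]
The lower bound is within a constant of this expression. It holds over every field and allows caches that are coded across files. The upper bound combines Ruzsa--Szemer\'edi graphs with a code built from differential operators, and for $B>1$ it uses a field of sufficiently large characteristic. For $m\ge nL$, it follows that a linear scheme can come within $n^{o(1)}$ of the unconstrained optimum if and only if $B^2L\ge n^{1-o(1)}$. In particular, $n$ requests per user suffice for this without any file splitting.
\end{abstract}

\section{Introduction}

On-demand video traffic is concentrated on a limited set of titles, but these are requested at different times and places. Caches at the network edge exploit this redundancy by serving part of each request locally. They also provide side information, with which one coded transmission can be useful to many receivers.

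The standard model for the second effect is the \emph{shared link caching network} of Maddah-Ali and Niesen \cite{mn1,mn2}. A source holding $m$ files broadcasts to $n$ users, each with a cache of $M$ files. For fixed $M/m$, a number of file transmissions independent of $n$ serves one request of every user. Order-optimal schemes for random demands were given in \cite{ji-random}. These schemes, however, split each file into a number of packets $B$ that is exponential in $n$.

Much subsequent work concerns this \emph{subpacketization}. Shanmugam \emph{et al.} \cite{finite} proved that, for a class of random placements with clique cover delivery, $B$ must be exponential in the coding gain. Placement delivery arrays \cite{pda} and their hypergraph formulation \cite{szg} gave smaller constructions, along with lower bounds within that class. Shanmugam, Tulino and Dimakis \cite{std} obtained rate $n^{\varepsilon}$ with $B=n$ from the Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{ams}. Cheng \emph{et al.} \cite{cheng} used linearly coded caches to reduce $B$. At the other extreme, Saberali, Lampe and Blake \cite{saberali} studied independent random caching of entire files. The resulting side information graph is close to an Erd\H{o}s--R\'enyi graph, on which scalar linear index codes gain only a factor $\Theta(\log n)$ \cite{grw,abgmm}. The lower bounds in this list all restrict the placement, and most also restrict the form of the linear code.

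Ji, Tulino, Llorca and Caire \cite{source} identified a second resource. When a cache belongs to a small-cell base station, it places $L\ge1$ random requests at once. They showed that a large $L$ can take over the role of a large $B$: for fixed $M/m$, caching entire files is order-optimal once $L$ is exponential in $n$ and $M\gg L$. They concluded by raising the problem of balancing $B$ against $L$.

In this paper we solve that problem at the level of exponents for linear schemes. Let $\Rlin$ be the smallest average rate of a scheme in which both the caches and the codeword consist of linear combinations of packets. For $M/m$ bounded away from $0$ and $1$ and Zipf demands with fixed $\alpha\in[0,1)$, we prove that, as $n\to\infty$,
\begin{equation}\label{eq:law}
\Rlin=n^{o(1)}\min\Big\{m,\ \max\Big\{L,\ \frac{\sqrt{nL}}{B}\Big\}\Big\}.
\end{equation}
Theorem~\ref{thm:main} gives the corresponding statement for every $\alpha\ge0$. Thus, for a large library, the rate per request is governed by the single quantity $B^2L$.

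The main contribution is the converse (Theorem~\ref{thm:conv}). It allows arbitrary linear caches, which may be asymmetric and coded across files, and an encoding matrix that depends arbitrarily on the requests. To our knowledge, no polynomial lower bound on subpacketization has been published in this generality, even for $L=1$ and worst-case demands. The second contribution is a scheme that meets the converse within $n^{o(1)}$ for all $B$ and $L$ (Theorem~\ref{thm:ach}). For $B=1$ it stores entire files and sends sums of files. For $B>1$ it uses coded caches over a field of sufficiently large characteristic.

\section{Network Model}

We use the network of \cite{source}. Each of $n$ users places $L$ requests from a library of $m$ files. All requests are independent with distribution $\qv=(q_1,\dots,q_m)$, where $q_1\ge\dots\ge q_m$. They form a random matrix $\Fsf$ with realization $\Fm$. Each file consists of $B$ packets, and each packet is a symbol of a finite field $\FF$. The library is therefore a vector $\omegav\in\FF^{mB}$.

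\begin{defn}{\bf (Caching Phase)}
Before the requests are known, user $u$ stores $\Zm_u\omegav$, where $\Zm_u$ is a matrix over $\FF$ with at most $MB$ rows. The placement is \emph{uncoded} if every row is a unit vector.\hfill$\lozenge$
\end{defn}

\begin{defn}{\bf (Delivery Phase)}
Given $\Fm$, the source sends $\Gm_{\Fm}\omegav$, where $\Gm_{\Fm}$ is a matrix over $\FF$ with $r(\Fm)$ rows. For every $\omegav$, each user $u$ must recover its requested files from $\Zm_u\omegav$, $\Gm_{\Fm}\omegav$ and $\Fm$.\hfill$\lozenge$
\end{defn}

\begin{defn}{\bf (Rate)}
The two phases form a \emph{linear scheme} of rate $R=\EE[r(\Fsf)]/B$. We denote by $\Rlin=\Rlin(n,m,M,L,B,\qv)$ the infimum of $R$ over all finite fields and all linear schemes.\hfill$\lozenge$
\end{defn}

This class contains the local chromatic index codes of \cite{source}, clique cover delivery, placement delivery arrays and the schemes of \cite{cheng}. Our converse holds for every fixed placement, so it also covers random placements. Linearity is over the field whose symbols are the packets. A scheme that subdivides packets during delivery counts as having a larger $B$.

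The demand distribution enters the results through
\[
\lambda=Lmq_m,
\]
which equals $L$ for uniform demands. We also write $\theta=1-M/m$ and
\begin{equation}\label{eq:phi}
\Psi=\max\Big\{1,\ \lambda,\ \frac{\sqrt{n\lambda}}{B}\Big\},\qquad \Phi=\min\{m,\Psi\}.
\end{equation}
The Zipf distribution with parameter $\alpha\ge0$ is $q_f=f^{-\alpha}/\sum_{i=1}^m i^{-\alpha}$.

\section{Achievability}\label{sec:ach}

The scheme has two layers. The outer layer decides which entire files a user stores, and it uses the randomness of the requests to form multicast groups. The inner layer lets almost $B^2$ users share each position of such a group.

\subsection{Outer Layer: Label Graphs}

Let $E\subseteq\Omega\times\Omega$. A subset of $E$ is an \emph{induced matching} if $(a,b')\notin E$ for any two distinct members $(a,b)$ and $(a',b')$. The next lemma is a bipartite form of the geometric construction of \cite{ams}. We include a proof because the cache constraint requires a degree bound at every $a$.

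\begin{lemma}\label{lem:rs}
For all $\varepsilon,\gamma>0$ there is a constant $C$ with the following property. For every real $Q_0\ge1$ there are a set $\Omega$ of size $Q\in[Q_0/C,Q_0]$ and a set $E\subseteq\Omega\times\Omega$ such that:
\begin{enumerate}
\item for each $a\in\Omega$, at most $\gamma Q$ elements $b$ have $(a,b)\notin E$;
\item $E$ is a disjoint union of $S\le CQ^{1+\varepsilon}$ induced matchings.\hfill$\square$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix an integer $h\ge1$ with $(2h+1)^\varepsilon\ge400$. Let $t$ be the largest integer with $(2h+1)^t\le Q_0$. If $t<h^4/\gamma$, then $Q_0$ is bounded, and we take $Q=S=1$ and $E=\Omega\times\Omega$. Otherwise let
\[
\Omega=\{-h,\dots,h\}^t,\qquad E=\{(a,b):|\langle a,b\rangle|\le t\}.
\]
For fixed $a$ and uniform $b$, the inner product has mean zero and variance at most $th^4$. Chebyshev's inequality gives the first property.

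The number of integer vectors of squared norm at most $4t$ is at most $e^{4t}(\sum_{i\in\mathbb Z}e^{-i^2})^t\le100^t$. Hence there is a greedy coloring $\chi$ of $\Omega$ with at most $100^t$ colors in which distinct points of equal color have squared distance greater than $4t$. Partition $E$ by the value of $(a+b,\|a\|^2,\chi(a))$. Two distinct pairs $(a,b)$ and $(a',b')$ in one part have $a\ne a'$, and
\begin{align*}
\langle a,b'\rangle&=\langle a,b\rangle+\langle a,a-a'\rangle\\
&=\langle a,b\rangle+\tfrac12\|a-a'\|^2>t.
\end{align*}
So each part is an induced matching. The number of parts is at most
\[
(4h+1)^t(th^2+1)100^t\le Q(th^2+1)200^t\le CQ^{1+\varepsilon},
\]
because $Q^\varepsilon\ge400^t$.
\end{IEEEproof}

\subsection{Inner Layer: Alignment Codes}

The following notion is a subspace form of the rank conditions for linear caching used in \cite{cheng}.

\begin{defn}\label{def:align}{\bf (Alignment Code)}
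An $(H,B_0,\rho,\gamma)$ alignment code consists of a vector space $V$ of dimension $B_0$, a vector space $Y$ of dimension at most $\rho B_0$, and $H$ \emph{classes}. Each class $c$ has a subspace $N_c\subseteq V$ of codimension at most $\gamma B_0$ and a linear map $G_c:V\to Y$, such that
\begin{equation}\label{eq:align}
G_cv\notin\sum_{c'\ne c}G_{c'}N_c\quad\text{for all }v\in N_c\setminus\{0\}.
\end{equation}
\hfill$\lozenge$
\end{defn}

Suppose that a user of class $c$ knows vectors $v_{c'}\in V$ modulo $N_c$, one for each class $c'$, and receives $\sum_{c'}G_{c'}v_{c'}$. After subtracting known coset representatives, it may assume that every $v_{c'}$ lies in $N_c$. Then (\ref{eq:align}) shows that $v_c$ is uniquely determined. The \emph{trivial code} has one class, $N_c=V=Y=\FF$, and $G_c$ equal to the identity.

\begin{lemma}\label{lem:align}
For all $\varepsilon,\gamma\in(0,1)$ there are constants $C$ and $\Delta$ with the following property. For every real $\beta\ge1$ and every field of characteristic greater than $\Delta$, there is an $(H,B_0,\rho,\gamma)$ alignment code with
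\[
B_0\le\beta,\qquad \beta^{2-\varepsilon}/C\le H\le\beta^2,\qquad\rho\le\beta^\varepsilon.
\]
For $\beta=1$ the trivial code works over every field.\hfill$\square$
\end{lemma}

In the construction, files are polynomials and the maps $G_c$ are differential operators. The leading term of such an operator depends on a point and on a direction. This gives about twice as many coordinates as the polynomial has variables, which is why $H$ is close to $B_0^2$.

\begin{IEEEproof}
Fix an integer $k\ge5$ with $16/(k+4)\le\varepsilon$, and put
\[
s=k^k,\qquad D=ks,\qquad\Delta=k^2D.
\]

\emph{Step 1: The operators.}
Let $P$ be the space of polynomials in $y_1,\dots,y_k$ of total degree at most $\Delta$. Then
\[
\dim P=\binom{\Delta+k}{k}\le(k^4s)^k=s^{k+4}.
\]
Let $\Gamma=\{1,\dots,s\}\subseteq\FF$ and $\Sigma=\Gamma^k\times\Gamma^{k-1}$. Write $\sigma\in\Sigma$ as $\sigma=(x,\xi)$ with $\xi=(\xi_2,\dots,\xi_k)$. Lagrange interpolation gives polynomials $\phi_x$ of total degree at most $D$. After homogenization, it also gives homogeneous polynomials $\psi_\xi$ of degree $D$ in $k$ variables. They satisfy
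\[
\phi_x(x')=\mathbf 1\{x=x'\},\qquad\psi_\xi(1,\xi')=\mathbf 1\{\xi=\xi'\}
\]
for all $(x',\xi')\in\Sigma$. Define $A_\sigma:P\to P$ by
\[
A_\sigma g=\phi_x(y)\cdot\big(\psi_\xi(\partial_{y_1},\dots,\partial_{y_k})\,g\big).
\]

\emph{Step 2: Local coordinates.}
To $\sigma=(x,\xi)$ we associate the affine coordinates
\[
z_1=y_1-x_1+\sum_{i=2}^k\xi_i(y_i-x_i),\qquad z_i=y_i-x_i\ \ (i\ge2).
\]
The monomials $z^\mu$ with $|\mu|\le\Delta$ form a basis of $P$. Give $z^\mu$ the weight
\[
\wt(\mu)=2\mu_1+\mu_2+\dots+\mu_k.
\]
The chain rule gives $\partial_{y_1}=\partial_{z_1}$ and $\partial_{y_i}=\xi_i\partial_{z_1}+\partial_{z_i}$ for $i\ge2$.

Now let $\sigma'=(x',\xi')$. The operator $\psi_{\xi'}(\partial_y)$ equals $\psi_{\xi'}(1,\xi)\,\partial_{z_1}^D$ plus derivatives of order $D$ that contain fewer than $D$ factors $\partial_{z_1}$. Each of the latter lowers the weight by at most $2D-1$. Also, $\phi_{x'}(y)$ equals $\phi_{x'}(x)$ plus monomials in $z$ of positive weight. Therefore
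\begin{equation}\label{eq:lead}
A_{\sigma'}z^\mu=\mathbf 1\{\sigma'=\sigma\}\,\partial_{z_1}^Dz^\mu+g,
\end{equation}
where every monomial of $g$ has weight at least $\wt(\mu)-2D+1$.

Call $z^\mu$ \emph{short} if $\mu_1<D$. The operator $\partial_{z_1}^D$ annihilates the short monomials. Since the characteristic exceeds $\Delta$, it sends the other monomials to nonzero multiples of distinct monomials, lowering the weight by exactly $2D$. The fraction of short monomials is
\begin{equation}\label{eq:short}
1-\prod_{i=1}^k\Big(1-\frac{D}{\Delta+i}\Big)\le\frac{kD}{\Delta}=\frac1k.
\end{equation}
Let $\bar w$ be the average weight of a basis monomial. Neither $\bar w$ nor the fraction in (\ref{eq:short}) depends on $\sigma$.

\emph{Step 3: The code.}
For a positive integer $t$, let $V=P^{\otimes t}$. A Hamming ball of radius $3t/k$ in $\Sigma^t$ has at most $2^t|\Sigma|^{3t/k}\le s^{7t}$ elements. Since $|\Sigma|=s^{2k-1}$, we can greedily select
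\[
H=s^{(2k-8)t}
\]
words of $\Sigma^t$ with pairwise distance greater than $3t/k$. These words are the classes.

For a class $c=(\sigma_1,\dots,\sigma_t)$, use the coordinates of $\sigma_j$ in the $j$-th factor. This gives a basis of $V$ consisting of tensor monomials, which we call the $c$-basis. The weight of a tensor monomial is the sum of the weights of its factors. Let $N_c$ be spanned by the elements of the $c$-basis that have at most $2t/k$ short factors and weight in
\begin{equation}\label{eq:window}
\Big[\bar wt-\frac{t}{2k},\ \bar wt+\frac{t}{2k}\Big].
\end{equation}
The factors of a uniformly random basis element are independent. By (\ref{eq:short}) and the law of large numbers, $N_c$ has codimension at most $\gamma\dim V$ whenever $t\ge t_0(k,\gamma)$.

For $J\subseteq\{1,\dots,t\}$ with $|J|\le2t/k$, let $G_{c,J}:V\to V$ act as $A_{\sigma_j}$ on each factor $j\notin J$ and as the identity on each factor $j\in J$. Let $G_c=(G_{c,J})_J$. The target $Y$ is a direct sum of at most $2^t$ copies of $V$, so we may take $\rho=2^t$.

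\emph{Step 4: Decodability.}
Fix $c$ and a nonzero $v\in N_c$, and work in the $c$-basis. Let $w$ be the smallest weight occurring in $v$, and let $v_0$ be the component of $v$ of weight $w$. Choose a monomial occurring in $v_0$, and let $J$ be its set of short factors. Put $\tau=2D(t-|J|)$.

By (\ref{eq:lead}), the component of $G_{c,J}v$ of weight $w-\tau$ is obtained from $v_0$ by applying $\partial_{z_1}^D$ in every factor outside $J$. The chosen monomial survives this operation, and distinct surviving monomials remain distinct. So this component is nonzero.

Any other class $c'$ differs from $c$ in more than $t/k$ positions outside $J$. By (\ref{eq:lead}) and (\ref{eq:window}), every monomial occurring in an element of $G_{c',J}N_c$ has weight greater than
\[
\bar wt-\frac t{2k}-\tau+\frac tk\ \ge\ w-\tau.
\]
Hence $G_{c,J}v\notin\sum_{c'\ne c}G_{c',J}N_c$, which proves (\ref{eq:align}).

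\emph{Step 5: Parameters.}
Let $t$ be the largest integer with $s^{(k+4)t}\le\beta$. If $t<t_0$, then $\beta$ is bounded and the trivial code suffices. Otherwise $B_0\le\beta$, $\rho\le s^t\le\beta^\varepsilon$, and
\[
\beta^2\ge H\ge s^{-(2k-8)}\beta^{2-16/(k+4)}\ge\beta^{2-\varepsilon}/C,
\]
as required.
\end{IEEEproof}

\subsection{Caching Placement}

Assume $M/m\ge\delta$ for a constant $\delta\in(0,1)$. If $\Psi\ge m$, the source broadcasts the library at rate $m=\Phi$. Assume from now on that $\Psi<m$. Put $\gamma=\delta/8$ and
\[
\beta=\min\{B,\sqrt n\},\qquad
Q_0=\max\Big\{1,\min\Big\{\frac n{\beta^2},\frac{\sqrt{n\lambda}}\beta\Big\}\Big\}.
\]
We have $\sqrt{n\lambda}/\beta=\max\{\sqrt{n\lambda}/B,\sqrt\lambda\}\le\Psi$. It follows that
\begin{equation}\label{eq:q0}
Q_0\le\Psi,\qquad\frac{n\lambda}{Q_0\beta^2}\le\Psi,\qquad Q_0\beta^2\le n.
\end{equation}
Apply Lemmas~\ref{lem:rs} and~\ref{lem:align} with these parameters. Then $Q\le m$ and $QH\le n$.

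Give each user a label $(a,c)$, where $a\in\Omega$ and $c$ is a class. Give each file a label $b\in\Omega$. Assign both as evenly as possible, so that a user label occurs at most $2n/(QH)$ times and a file label at most $2m/Q$ times. Pad each file with zeros to length $B_0\lceil B/B_0\rceil\le2B$, and regard it as a sequence of vectors of $V$. The alignment code acts on each of these vectors separately.

A user with label $(a,c)$ stores:
\begin{itemize}
\item the files $1,\dots,\lfloor M/2\rfloor$;
\item every file whose label $b$ satisfies $(a,b)\notin E$;
\item every remaining file modulo $N_c$.
\end{itemize}
This takes at most $M/2+2\gamma m+2\gamma m\le M$ file units.

\subsection{Coded Multicast Delivery}

For each $(a,b)\in E$ and each class $c$, form a queue of the requests made by users with label $(a,c)$ for files $f>\lfloor M/2\rfloor$ with label $b$. Let $T$ be the largest queue length. Let $W_{a,b,c,i}$ be the file in position $i$ of that queue, or zero if the queue is shorter than $i$. For each of the $S$ induced matchings $\mathcal M$ and each $i\le T$, the source sends
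\begin{equation}\label{eq:code}
X_{\mathcal M,i}=\sum_{(a,b)\in\mathcal M}\ \sum_cG_cW_{a,b,c,i}.
\end{equation}

Consider the user who wants $W_{a,b,c,i}$, and let $\mathcal M$ contain $(a,b)$. Every other pair $(a',b')\in\mathcal M$ has $(a,b')\notin E$. The user stores all files with label $b'$, so it can remove those terms from (\ref{eq:code}). It is left with $\sum_{c'}G_{c'}W_{a,b,c',i}$. It knows each of these files modulo $N_c$, and so it decodes by (\ref{eq:align}).

\subsection{Achievable Rate}

\begin{theorem}\label{thm:ach}
Fix $\alpha\ge0$ and $\delta,\varepsilon\in(0,1)$. There are constants $C$ and $\Delta$ with the following property. For all $n,m,L,B$, all $M\ge\delta m$, and Zipf demands with parameter $\alpha$, there is a linear scheme with
\[
R\le Cn^\varepsilon\Phi
\]
over every finite field of characteristic greater than $\Delta$. For $B=1$ the field is arbitrary, the placement is uncoded, and each transmission is a sum of files.\hfill$\square$
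\end{theorem}

\begin{IEEEproof}
We may assume $\Psi<m$, so that $\Phi=\Psi$. The scheme has rate at most $2\rho S\,\EE[T]$. Every file $f>\lfloor M/2\rfloor$ has $q_f\le\kappa q_m$, where $\kappa=(2/\delta)^\alpha$. The length $X$ of a given queue is therefore a sum of independent indicators with
\[
\EE[X]\le\frac{2n}{QH}\cdot L\cdot\frac{2m}Q\cdot\kappa q_m=\frac{4\kappa n\lambda}{Q^2H}.
\]
There are at most $Q^2H\le n^2$ queues, and each satisfies $\EE[e^X]\le\exp((e-1)\EE[X])$. By Jensen's inequality,
\[
\EE[T]\le\ln\EE[e^T]\le\frac{7\kappa n\lambda}{Q^2H}+2\ln n.
\]
The two lemmas give $\rho\le n^\varepsilon$, $S\le CQn^\varepsilon$, $Q\ge Q_0/C$ and $H\ge\beta^2/(Cn^\varepsilon)$. Together with (\ref{eq:q0}), these yield
\[
R\le2Cn^{2\varepsilon}\Big(\frac{7\kappa n\lambda}{QH}+2Q\ln n\Big)=O(n^{3\varepsilon}\Psi).
\]
Replacing $\varepsilon$ by $\varepsilon/3$ proves the bound. If $B=1$, then $\beta=1$ and the alignment code is trivial, which gives the last statement.
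\end{IEEEproof}

\section{Converse}\label{sec:conv}

The following bound holds for every demand distribution and every memory ratio.

\begin{theorem}\label{thm:conv}
Let $M<m$ and $n\lambda\ge1$. Every linear scheme, over any field, has rate
\[
R\ \ge\ \frac1{48}\Big(1-\frac Mm\Big)\min\Big\{m,\max\Big\{1,\lambda,\frac{\sqrt{n\lambda}}B\Big\}\Big\}.
\]
\hfill$\square$
\end{theorem}

A direct count of encoders does not prove this for large libraries, since an encoder of length $r$ has $rmB$ free coefficients. Instead we attach a polynomial to each pattern of requests and bound the dimension of the span of these polynomials. Proving linear independence by evaluation is a classical technique \cite{bf}. It also underlies the zero-pattern bound of \cite{rbg}, which was applied to random side information in \cite{abgmm}. Here the side information is arbitrary and only the requests are random.

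Fix the caches. The kernel of $\Zm_u$ has dimension at least $\lceil\theta mB\rceil$. By Gaussian elimination, there are a set $I_u$ of $\lceil\theta mB\rceil$ packet indices and vectors $\nuv_{u,i}\in\ker\Zm_u$, $i\in I_u$, with
\[
(\nuv_{u,i})_{i'}=\mathbf 1\{i=i'\}\qquad(i,i'\in I_u).
\]
Suppose that user $u$ can recover packet $i'\in I_u$ from its cache and $\Gm\omegav$, where $\Gm$ has $r$ rows. Then coordinate $i'$ vanishes on $\ker\Zm_u\cap\ker\Gm$. On $\ker\Zm_u$ it is therefore a linear function of $\Gm\omegav$. Thus there is a vector $\dv\in\FF^r$ with
\begin{equation}\label{eq:dec}
\dv^\transp\Gm\,\nuv_{u,i}=\mathbf 1\{i=i'\}\qquad(i\in I_u).
\end{equation}

Let $u_1,\dots,u_K$ be users, not necessarily distinct. Call $\iv=(i_1,\dots,i_K)\in\prod_jI_{u_j}$ \emph{$r$-servable} if there is one matrix $\Gm$ with $r$ rows such that each $u_j$ can recover packet $i_j$. Shorter codes are included by adding zero rows.

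\begin{lemma}\label{lem:poly}
For $K\ge1$, the fraction of $\prod_jI_{u_j}$ that is $r$-servable is at most
\begin{equation}\label{eq:frac}
\Big(\frac{e\,r^2}{\theta K}+\frac{e\,r}{\theta mB}\Big)^K.
\end{equation}
\hfill$\square$
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:dec}), no tuple is $0$-servable, so let $r\ge1$. Treat the entries of an $r\times mB$ matrix $\Gm$ and of $K$ vectors $\dv_1,\dots,\dv_K$ of length $r$ as indeterminates. For each $\iv$ define
\[
p_{\iv}(\Gm,\dv_1,\dots,\dv_K)=\prod_{j=1}^K\dv_j^\transp\Gm\,\nuv_{u_j,i_j}.
\]
If $\iv'$ is $r$-servable, substitute a matrix that serves it and the corresponding decoding vectors. By (\ref{eq:dec}), $p_{\iv}$ takes the value $\mathbf 1\{\iv=\iv'\}$ at this point. Hence the polynomials of the $r$-servable tuples are linearly independent.

Each $p_{\iv}$ is linear in every $\dv_j$ and homogeneous of degree $K$ in the $rmB$ entries of $\Gm$. The space of such polynomials has dimension
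\[
r^K\binom{rmB+K-1}{K}\le\Big(\frac{e\,r\,(rmB+K)}K\Big)^K.
\]
Dividing by $\prod_j|I_{u_j}|\ge(\theta mB)^K$ gives (\ref{eq:frac}).
\end{IEEEproof}

The shared link enters through the fact that all $K$ factors contain the same $\Gm$. Separate matrices would give dimension $(r^2mB)^K$. For a large library, a common matrix reduces this by about $K!$, and comparing $r^{2K}$ with $K!$ produces the square root.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Generate each request as follows. With probability $mq_m$ it is \emph{marked} and drawn uniformly from the library. Otherwise file $f$ is drawn with probability proportional to $q_f-q_m$. The resulting distribution is $\qv$.

To each marked request attach a uniformly random packet of its file. Call a marked request of user $u$ \emph{effective} if this packet lies in $I_u$. The number of effective requests is binomial with mean at least $\theta n\lambda$. Given which requests are effective, their packets are independent and uniform on the respective sets $I_u$.

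\emph{The term $\sqrt{n\lambda}/B$.}
Suppose first that $\theta n\lambda\ge1$, and let $K=\lfloor\theta n\lambda\rfloor\ge\theta n\lambda/2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kb}. So with probability at least $1/2$ there are $K$ effective requests. In that case apply Lemma~\ref{lem:poly} to the first $K$ of them, with $r=\lfloor r_0\rfloor$ and
\[
r_0=\min\Big\{\frac{\sqrt{\theta K}}4,\ \frac{\theta mB}{12}\Big\}.
\]
If $r(\Fsf)\le r_0$, the tuple of their packets is $r$-servable. By (\ref{eq:frac}), this has conditional probability at most $(e/16+e/12)^K\le1/2$. Thus $\PP(r(\Fsf)>r_0)\ge1/4$, and
\begin{equation}\label{eq:c1}
\EE[r(\Fsf)]\ge\frac\theta{48}\min\{\sqrt{n\lambda},\,mB\}.
\end{equation}
If instead $\theta n\lambda<1$, there is an effective request with probability at least
\[
1-e^{-\theta n\lambda}\ge\theta n\lambda/2\ge\theta\sqrt{n\lambda}/2.
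\]
An effective request forces $r(\Fsf)\ge1$, so (\ref{eq:c1}) holds in this case too.

\emph{The term $\lambda$.}
By (\ref{eq:dec}), the vectors $\Gm_{\Fm}\nuv_{u,i}$ are linearly independent as $i$ ranges over the packets of $I_u$ that belong to files requested by $u$. So $r(\Fm)$ is at least the number of these packets. User $u$ requests any given file with probability at least $1-e^{-\lambda/m}\ge\frac12\min\{1,\lambda/m\}$. Hence
\begin{equation}\label{eq:c2}
R\ge\tfrac\theta2\min\{m,\lambda\}.
\end{equation}

\emph{The term $1$.}
A marked request exists with probability at least $1-e^{-n\lambda}\ge1/2$. The file of the first marked request is uniform, so on average it contains at least $\theta B$ packets of its user's set $I_u$. Hence $R\ge\theta/2$. Together with (\ref{eq:c1}) and (\ref{eq:c2}), this proves the theorem.
\end{IEEEproof}

\section{Zipf Demand Distribution}

Theorems~\ref{thm:ach} and~\ref{thm:conv} together give the tradeoff.

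\begin{theorem}\label{thm:main}
Fix $\alpha\ge0$, $\delta\in(0,1/2]$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\alpha,\delta,\varepsilon)$ such that
\[
\frac\delta{48}\,\Phi\ \le\ \Rlin\ \le\ Cn^\varepsilon\,\Phi
\]
for Zipf demands with parameter $\alpha$ and all $n,m,M,L,B$ with $\delta\le M/m\le1-\delta$ and $n\lambda\ge1$. Here $\Phi$ is given by (\ref{eq:phi}).\hfill$\square$
\end{theorem}

For $\alpha\in[0,1)$ we have $\sum_{i\le m}i^{-\alpha}\le m^{1-\alpha}/(1-\alpha)$, and so $(1-\alpha)L\le\lambda\le L$. The condition $n\lambda\ge1$ then holds for all large $n$, and Theorem~\ref{thm:main} becomes (\ref{eq:law}). For $\alpha=1$ and $\alpha>1$, the parameter $\lambda$ is of order $L/\log m$ and $Lm^{1-\alpha}$, respectively.

\section{Scalar Placement and the Balance Between $B$ and $L$}

In this section $\alpha\in[0,1)$ and $\delta$ are fixed, $\delta\le M/m\le1-\delta$, $m\ge nL$, and $n\to\infty$. With unrestricted packetization and arbitrary coding, the optimal rate in this regime is $\Theta(L)$ \cite{source}. On the other hand,
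\[
\Phi=\Theta\Big(L\max\Big\{1,\sqrt{\frac n{B^2L}}\Big\}\Big),
\]
and Theorems~\ref{thm:ach} and~\ref{thm:main} give the following.

\begin{corollary}\label{cor:balance}
Under the assumptions of this section:
\begin{enumerate}
\item $\Rlin\le Ln^{o(1)}$ if and only if $B^2L\ge n^{1-o(1)}$.
\item Every order-optimal linear scheme has $B^2L=\Omega(n)$.
\item For $B=1$ and $L\le n$, storing entire files and sending sums of files achieves rate $\sqrt{nL}\,n^{o(1)}$. Every linear scheme with $B=1$, including those with coded caches, has rate $\Omega(\sqrt{nL})$.\hfill$\square$
\end{enumerate}
\end{corollary}

Uncoded delivery has rate $\Theta(nL)$ in this regime. Scalar placement therefore yields a coding gain $n^{1/2-o(1)}$ with one request per user and $n^{1-o(1)}$ with $n$ requests per user. Neither exponent can be improved by linear coding at $B=1$.

Lemma~\ref{lem:poly} also applies to the worst-case problem of \cite{mn1}. Suppose that $r(\Fm)\le r$ for every $\Fm$. Then every tuple is $r$-servable with $K=nL$, so one of the two terms in (\ref{eq:frac}) is at least $1/2$. This gives, for all parameter values,
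\[
r\ge\min\Big\{\sqrt{\frac{\theta nL}{2e}},\ \frac{\theta mB}{2e}\Big\}.
\]
Conversely, the scheme of Section~\ref{sec:ach} with $Q=1$ has worst-case rate at most $4\rho nL/H$. Hence, for $L=1$ and under the assumptions of this section, a linear scheme with worst-case rate $n^{o(1)}$ exists if and only if $B\ge n^{1/2-o(1)}$.

These results concern exponents, and the constants in Theorem~\ref{thm:ach} are far too large for practical values of $n$. In particular, we do not determine the smallest $B$ and $L$ for which the rate is within a constant factor of optimal. The converse does not cover nonlinear schemes, and it is not claimed to be tight when $M/m\to0$. We also leave open whether, for $B>1$, the rate in (\ref{eq:law}) can be reached with uncoded caches or in characteristic two.

\end{document}
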